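\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{url}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\dv}{\operatorname{div}}

\title{Optimal control of a stochastic tumour growth model on short horizons:\\ a direct proof and a corrected statement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the optimal control problem of Esmaili, Eslahchi and Torres for a stochastic parabolic--hyperbolic model of a radially symmetric tumour. Under their assumptions on the data, we show that the cost is strongly convex, path by path, for all horizons up to a positive stopping time. Existence, uniqueness, continuity and the explicit form of the optimal control then follow from a single inequality, without Ekeland's principle. The minimum is taken over all measurable controls that obey the pointwise bounds. Examples show that the original statement needs three corrections: the horizon must be allowed to be random, the optimal boundary control need not have the Sobolev regularity required there, and the pathwise optimal control need not be adapted. For stopping horizons in the same range, we also prove that the expected cost has a unique minimizer among adapted controls.
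\end{abstract}

\section{Introduction}

The response of a solid tumour to treatment depends on how nutrient and drug spread through it. Zhao \cite{Zhao} described this by a free boundary problem with two diffusion equations and with three transport equations, for proliferative, quiescent and dead cells. Esmaili and Eslahchi \cite{EE} studied the optimal control of this model. Esmaili, Eslahchi and Torres \cite{EET} then added multiplicative noise, and controlled both concentrations in the interior and on the boundary.

The main result of \cite{EET} is its Theorem 4.5. It states that, for some horizon $T>0$, there is a unique control which minimizes the cost for almost every path, that this control is a truncation of the adjoint states, and that it is adapted. The argument uses $W^{2,1}_p$ theory, two stability estimates for the state and one for the adjoint. It derives necessary conditions, extends the cost to a completion, applies Ekeland's principle, and compares the approximate minimizers with the solution of a separate fixed point problem. We know of no other proof.

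In this paper we test the Taylor remainder of the state equation against the adjoint state. Ahmad Ali, Deckelnick and Hinze \cite{ADH} used this idea to recognize global minima of semilinear elliptic problems. Ebenbeck and Knopf \cite{EK} applied it to a diffuse interface tumour model, for which they also proved uniqueness on short intervals. Here the transport terms lose a derivative and the Dirichlet controls are measured only in $L^2$. We handle both difficulties by weighting derivatives with the distance to the boundary. We remove the noise by the exponential change of variable of \cite{EET}, which goes back to Doss and Sussmann \cite{Doss,Suss}. We construct the state by contracting in a weak norm on a ball of a strong norm, as in Kato \cite{Kato}. No lemma of \cite{EET} or \cite{Zhao} is used. The outside tools in the proof are Hardy's inequality and the Gaussian bound for the heat kernel of a ball.

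Theorem 4.5 of \cite{EET} is not true as printed, so we prove it with three changes. First, $T$ depends on the path, as the constants in \cite{EET} already do. Second, the boundary controls are not required to lie in $W^{1,\nu}$ with $\nu>5$. The optimal ones are continuous, and the infimum of the cost is unchanged. Third, the pathwise optimum is not claimed to be adapted. That pathwise optimization anticipates the noise is a known phenomenon \cite{DB}. Adapted controls for a phase field tumour model were studied by Orrieri, Rocca and Scarpa \cite{ORS}. With the assumptions of \cite{EET} on the data, this paper contributes the following:
\begin{itemize}
\item Proving a quadratic expansion of the cost, uniform over all admissible controls, for horizons up to a positive stopping time (Theorem \ref{expansion}).
\item Deducing the corrected existence and uniqueness theorem, with the formulas of \cite{EET} (Theorem \ref{main}).
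\item Deducing, for stopping horizons in the same range, that the expected cost has a unique adapted minimizer (Theorem \ref{adapted}).
\item Showing that each of the three changes is necessary (Section \ref{examples}).
\end{itemize}

\section{Preliminaries}

We begin with the standard convexity argument to which the problem will be reduced.

\begin{lem}\label{convex}
Let $\mathcal K$ be a nonempty, bounded, closed and convex subset of a Hilbert space $\mathbb H$, and let $\Pi$ be the projection onto $\mathcal K$. Let $r\in\mathbb H$, let $Z:\mathcal K\to\mathbb H$ be bounded, and let $J:\mathcal K\to\mathbb R$ satisfy
\begin{equation}\label{key}
\Big|J(\tilde U)-J(U)-2\big(U-r+Z(U),\tilde U-U\big)-\|\tilde U-U\|^2\Big|\le\tfrac12\|\tilde U-U\|^2
\end{equation}
for all $U,\tilde U\in\mathcal K$. Then $J$ has a unique minimizer $U^*$. It is the only solution of $U=\Pi(r-Z(U))$, and $J(U)\ge J(U^*)+\frac12\|U-U^*\|^2$ on $\mathcal K$.
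\end{lem}

\begin{proof}
By \eqref{key}, $J$ is Lipschitz and bounded. Expanding at the midpoint gives
\[J(U)+J(\tilde U)-2J\big(\tfrac12(U+\tilde U)\big)\ge\tfrac14\|\tilde U-U\|^2 .\]
So a minimizing sequence is Cauchy, and its limit $U^*$ is a minimizer. Applying \eqref{key} to $U^*$ and $U^*+\theta(U-U^*)$, with $\theta\downarrow0$, we get $(U^*-r+Z(U^*),U-U^*)\ge0$ for all $U\in\mathcal K$. This is equivalent to $U^*=\Pi(r-Z(U^*))$. By \eqref{key}, every solution of this variational inequality satisfies the stated lower bound, so there is only one.
\end{proof}

Functions of $\rho\in(0,1)$ are identified with radial functions on the unit ball $\mathfrak B\subset\mathbb R^3$. The pairing $\langle\cdot,\cdot\rangle$ and the $L^\nu$ norm $\|\cdot\|_\nu$ refer to the measure $dx/4\pi$, that is, to $\rho^2d\rho$. We put
\[\dv b=\rho^{-2}(\rho^2b)_\rho,\qquad \sigma=1-\rho,\qquad \|y\|_{\nu,n}=\|y\|_\nu+\|\sigma^ny_\rho\|_\nu\quad(n=0,1).\]
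Hardy's inequality \cite[Theorem 327]{HLP} says that $f\mapsto x^{-1}\int_0^xf$ is bounded on $L^\nu((0,1),dx)$ for $\nu>1$.

For $D>0$, let $S(t)$ be the semigroup of $D\Delta$ on $\mathfrak B$ with zero Dirichlet data, and let $\cG(x,y,t)\ge0$ be its kernel. Put $k(t)=-\partial_tS(t)1$. Then $k\ge0$ and $\int_0^\infty k\,dt\le1$. By symmetry and the divergence theorem,
\begin{equation}\label{flux}
\langle k(t),f\rangle=-D\,(S(t)f)_\rho(1).
\end{equation}
The solution of $y_t=D\Delta y+f$ with initial value $y_0$ and boundary value $g(t)$ is understood as
\begin{equation}\label{duhamel}
y(t)=S(t)y_0+\int_0^tk(t-s)g(s)\,ds+\int_0^tS(t-s)f(s)\,ds .
\end{equation}
In the next two statements $t$ ranges over a bounded interval. The symbol $\Phi_t(x)$ denotes $Ct^{-3/2}e^{-|x|^2/(Ct)}$, where $C$ may increase from line to line.

\begin{thm}[Chapter IV, Theorem 16.3 in \cite{LSU}]\label{gauss}
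We have $\cG(x,y,t)+\sqrt t\,|\nabla_x\cG(x,y,t)|\le\Phi_t(x-y)$.
\end{thm}

\begin{lem}\label{heat}
For $1\le\mu\le\nu\le\infty$ and $n=0,1$,
\begin{gather}
\|S(t)f\|_\nu+\sqrt t\,\|\nabla S(t)f\|_\nu\le Ct^{-\frac32(\frac1\mu-\frac1\nu)}\|f\|_\mu,\label{h1}\\
\|S(t)f\|_{\nu,n}\le Ct^{-1/2}\|\sigma^nf\|_\nu,\label{h2}\\
\|k(t)\|_{3,1}\le Ct^{-5/6},\qquad \sup_\rho\int_0^1\big(k+\sigma|k_\rho|\big)\,dt\le C.\label{h3}
\end{gather}
\end{lem}

\begin{proof}
Young's inequality gives \eqref{h1}, and hence \eqref{h2} for $n=0$. Symmetry and $S(t)=S(t/2)^2$ give $|\nabla_x^i\nabla_y\cG|\le t^{-(i+1)/2}\Phi_t(x-y)$ for $i=0,1$. Since $\nabla^i_x\cG$ vanishes when $|y|=1$, it follows that
\[|\nabla_x^i\cG|\le t^{-i/2}\min\{1,\sigma(y)/\sqrt t\}\,\Phi_t(x-y).\]
Using $\sigma(x)\le\sigma(y)+|x-y|$, we obtain $\cG+\sigma(x)|\nabla_x\cG|\le t^{-1/2}\sigma(y)\Phi_t(x-y)$. This proves \eqref{h2} for $n=1$. Finally, $k$ is $-D$ times the integral over $|y|=1$ of the outer normal derivative of $\cG$. So $|\partial_\rho^ik|\le Ct^{-1-i/2}e^{-\sigma^2/(Ct)}$, which together with $\int k\,dt\le1$ gives \eqref{h3}.
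\end{proof}

\section{Model}

In this section we write the model of \cite{EET} in vector form and estimate its linear part. The rescaled time, called $\tau$ there, is called $t$ here. The unknown is $X=(c,w,p,q,a,\eta)$. Its entries are the concentrations of nutrient and drug, the densities of proliferative, quiescent and dead cells, and the radius. We regard $\eta$ as a function of $(\rho,t)$ that is constant in $\rho$. The reaction terms are
\begin{align*}
H&=\eta^2(K_Bp-K_Ra)/N, & F_3&=\eta^2\big((K_B-K_Q-K_A-G_1)p+K_Pq\big)-Hp,\\
F_1&=-\eta^2(K_1p+K_2q), & F_4&=\eta^2\big(K_Qp-(K_P+K_D+G_2)q\big)-Hq,\\
F_2&=-\eta^2(K_3p+K_4q), & F_5&=\eta^2\big((K_A+G_1)p+(K_D+G_2)q-K_Ra\big)-Ha,
\end{align*}
and $F_6=0$. Here $N>0$ and $K_R$ are constants, $K_3,K_4,G_1,G_2$ are functions of $w$, and the other rates are functions of $c$. For a scalar function $\phi$ put
\[\ell(\phi)=\int_0^1\xi^2\phi\,d\xi,\qquad V\phi=\rho^{-2}\int_0^\rho\xi^2\phi\,d\xi-\rho\,\ell(\phi),\]
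\[A(\phi,X)=\big(\ell(\phi)\rho c_\rho,\ \ell(\phi)\rho w_\rho,\ -V\phi\,p_\rho,\ -V\phi\,q_\rho,\ -V\phi\,a_\rho,\ \ell(\phi)\eta\big).\]
We write the $j$th entry of $A$ as $b_j\partial_\rho X_j+\kappa_jX_j$. The velocities $u(1,\cdot)$ and $v$ of \cite{EET} are $\ell(H)$ and $VH$. For a control $U=(u_1,u_2,\bar c,\bar w)$ let $u=(u_1,u_2,0,0,0,0)$. The model is
\begin{gather}
dX_j=\big(D_j\Delta X_j+A_j(H(X),X)+F_j(X)+u_j\big)dt+X_j\sum_{i=0}^mh_i^j\,dB_i,\qquad j=1,\dots,6,\label{model}\\
X(\cdot,0)=(c_0,w_0,p_0,q_0,a_0,\eta_0),\qquad c(1,t)=c_1(t)+\bar c(t),\qquad w(1,t)=w_1(t)+\bar w(t).\label{data}
\end{gather}
Here $D_1,D_2>0$ and $D_3=\dots=D_6=0$. The process $B=(B_0,\dots,B_m)$ is a Brownian motion with completed natural filtration $\mathcal F(t)$. We use only the following part of Assumption 3.1 in \cite{EET}.

\begin{assumption}\label{ass}
\textbf{A.} The rates are of class $C^2$. \textbf{B.} $p_0,q_0,a_0\in C^1[0,1]$. \textbf{C.} Each of the pairs $(c_0,c_1)$ and $(w_0,w_1)$ consists of the initial and boundary values of a function $\Psi\in C^{2,1}(\overline{\mathfrak B}\times[0,1])$. \textbf{D.} For $j\le5$, $h_i^j\in C^2[0,1]$ and $\partial_\rho h_i^j(0)=h_i^j(1)=0$. The $h_i^6$ are constants.
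\end{assumption}

Let $\cE_j=\exp\big(\sum_ih_i^jB_i-\frac t2\sum_i(h_i^j)^2\big)$, so that $d\cE_j=\cE_j\sum_ih_i^jdB_i$. Define
\begin{align*}
(L_\phi X)_j&=\cE_j\partial_t(\cE_j^{-1}X_j)-D_j\Delta X_j-b_j\partial_\rho X_j-\kappa_jX_j,\\
(L^*_\phi z)_j&=-\cE_j^{-1}\partial_t(\cE_jz_j)-D_j\Delta z_j+\dv(b_jz_j)-\kappa_jz_j .
\end{align*}
As in \cite{EET}, equation \eqref{model} is read path by path, as
\begin{equation}\label{state}
L_{H(X)}X=F(X)+u .
\end{equation}
For adapted processes the two equations agree by It\^o's product rule. Equations with $L_\phi$ or $L_\phi^*$ are equations for $\cE_j^{-1}X_j$ or $\cE_jz_j$. They hold in the sense of \eqref{duhamel} for $j\le2$, with time reversed for $L_\phi^*$, and almost everywhere for $j\ge3$.

In the estimates below we fix a continuous path and a horizon such that
\begin{equation}\label{path}
0<T\le1,\qquad \max_{0\le t\le T}|B(t)|\le1 .
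\end{equation}
Constants $C$, and all smallness conditions on $T$, are independent of the path and the controls. Suprema are essential suprema. Controls belong to
\[\mathbb H=L^2(\rho^2d\rho\,dt)^2\times L^2(0,T)^2,\]
with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. For vectors we put
\[f^\sigma=(\sigma f_1,\sigma f_2,f_3,\dots,f_6),\qquad [z]=\sum_{j\le2}\|z_j\|_{3,0}+\sum_{j\ge3}\|z_j\|_{3,1}.\]
States, differences of states and adjoint states are measured in the spaces $\cX$, $\cY$ and $\cZ$ with norms
\[\|X\|_\cX=\sup_t\|X\|_{\infty,1},\qquad \|Y\|_\cY^2=\int_0^T\|Y\|_3^2\,dt,\qquad \|z\|_\cZ=\sup_t\,[z].\]
Elements of $\cZ$ also satisfy $z_1=z_2=0$ at $\rho=1$.

\begin{lem}\label{bilinear}
Let $\phi$ be bounded, let $\|X\|_{\infty,1}$ and $[z]$ be finite, and let $z_1(1)=z_2(1)=0$. Put $\vartheta=p_\rho z_3+q_\rho z_4+a_\rho z_5$ and
\[\Gamma(X,z)=\ell\big(\rho c_\rho z_1+\rho w_\rho z_2+\eta z_6\big)+\int_0^\rho\xi^3\vartheta\,d\xi-\int_\rho^1(1-\xi^3)\vartheta\,d\xi .\]
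Then
\begin{gather}
\|A(\phi,X)^\sigma\|_\nu\le C\|\phi\|_\nu\|X\|_{\infty,1}\qquad(\nu=\tfrac32,\,3),\label{b1}\\
\langle A(\phi,X),z\rangle=\langle\phi,\Gamma(X,z)\rangle,\qquad \|\Gamma(X,z)\|_{3,1}\le C\|X\|_{\infty,1}[z],\label{b2}\\
|\langle A(\phi,X),z\rangle|\le C\|\phi\|_3\|X\|_3[z].\label{b3}
\end{gather}
\end{lem}

\begin{proof}
The function $V\phi$ is $\rho(1-\rho^3)/3$ times the difference of the means of $\phi$ over $\{|x|<\rho\}$ and $\{\rho<|x|<1\}$. Hardy's inequality in the variables $\rho^3$ and $1-\rho^3$ therefore gives the first of the relations
\begin{equation}\label{hardy}
\|V\phi/(\rho\sigma)\|_\nu\le C_\nu\|\phi\|_\nu\quad(1<\nu\le\infty),\qquad \dv V\phi=\phi-3\ell(\phi).
\end{equation}
The second is immediate. The first implies \eqref{b1}.

Hardy's inequality also gives $\|z_j/\sigma\|_3\le C[z]$ for $j\le2$. The identity in \eqref{b2} is Fubini's theorem. The bound for $\|\Gamma\|_3$ follows by duality from \eqref{b1} with $\nu=\frac32$, and the bound for $\|\sigma\Gamma_\rho\|_3$ follows from $\Gamma_\rho=\vartheta$.

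By \eqref{hardy} and H\"older's inequality, $\|\dv(b_jz_j)\|_{3/2}\le C\|\phi\|_3[z]$. Thus $\rho^2b_jz_j$ is absolutely continuous. It vanishes at $0$ and $1$, because its quotient by $\rho\sigma$ is integrable. Hence $\langle b_j\partial_\rho X_j,z_j\rangle=-\langle X_j,\dv(b_jz_j)\rangle$, and \eqref{b3} follows.
\end{proof}

\begin{lem}\label{linear}
Let Assumption \ref{ass} and \eqref{path} hold. For each $M$ there is $T_M>0$ such that the following is true when $\|\phi\|_\cX\le M$, $T\le T_M$ and $U$ is bounded. The constant $C$ does not depend on $M$.
\begin{enumerate}
\item[(a)] For $f\in\cX$, the equation $L_\phi X=f+u$ with data \eqref{data} has a unique solution in $\cX$, and
\[\|X\|_\cX\le C\big(1+\sup|U|+\sqrt T\|f\|_\cX\big).\]
\item[(b)] Let $f^\sigma$ be bounded, and let $Y\in\cX$ solve $L_\phi Y=f+u$ with zero initial values and boundary values $\bar c,\bar w$. Then
\[\|Y\|_\cY\le C\big(T^{1/6}\|U\|+\sqrt T\|f^\sigma\|_\cY\big).\]
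\item[(c)] If $\sup_t\|\psi\|_{3,1}<\infty$, the problem $L_\phi^*z=\psi$, $z(T)=0$ has a unique solution in $\cZ$. The function
\begin{equation}\label{Z}
Z=\big(z_1,\ z_2,\ -D_1\partial_\rho z_1(1,\cdot),\ -D_2\partial_\rho z_2(1,\cdot)\big)
\end{equation}
is continuous and vanishes at $t=T$, and $\|z\|_\cZ+\sup|Z|\le CT^{1/6}\sup_t\|\psi\|_{3,1}$.
\item[(d)] For $Y$ as in (b) and $z$ as in (c), $\int_0^T\langle Y,\psi\rangle dt=\int_0^T\langle f,z\rangle dt+(U,Z)$.
\end{enumerate}
\end{lem}

\noindent The proof is given in the Appendix.

\section{Optimal control problem}

Let $\Lambda=\operatorname{diag}(0,0,\lambda_1,\lambda_2,0,0)$, with constants $\lambda_1,\lambda_2$. The stochastic optimal control problem (SOCP) of \cite{EET} is to minimize, for almost every path,
\[J(U)=\int_0^T\langle\Lambda X,X\rangle\,dt+\|U-r^*\|^2\]
subject to \eqref{data}, \eqref{state} and the bounds $l_i^*\le U_i\le l_i^{**}$ for $i=1,\dots,4$. The target $r^*=(r_1^*,\dots,r_4^*)$ and the bounds $l_i^*\le l_i^{**}$ are given deterministic $C^1$ functions. The bounds with $i=3,4$ vanish at $t=0$.

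Let $\cU$ be the set of all $U\in\mathbb H$ that obey the bounds. The projection $\Pi$ onto $\cU$ acts by the truncations $\Pi_i(x)=\max\{l_i^*,\min\{x,l_i^{**}\}\}$. The admissible set of \cite{EET} is
\[\cU_0=\big\{U\in\cU:\ u_1,u_2\text{ are continuous},\ \bar c,\bar w\in W^{1,\nu}(0,T)\big\},\qquad \nu>5 .\]
It is dense in $\cU$, since it contains the projection of every smooth function.

\begin{thm}\label{wellposed}
Let Assumption \ref{ass} and \eqref{path} hold, and let $T$ be small. Then for each $U\in\cU$ the problem \eqref{data}--\eqref{state} has a unique solution $X\in\cX$, and $\|X\|_\cX\le C$. The states $X,\tilde X$ of $U,\tilde U\in\cU$ satisfy
\begin{equation}\label{stab}
\|\tilde X-X\|_\cY\le CT^{1/6}\|\tilde U-U\|.
\end{equation}
\end{thm}

\begin{proof}
The controls are uniformly bounded, so Lemma \ref{linear}(a) reads $\|X\|_\cX\le C_0(1+\sqrt T\|f\|_\cX)$. The ball $\{\|W\|_\cX\le2C_0\}$ is closed in $\cY$, by weak-$*$ compactness. On this ball $H(W)$ and $F(W)$ are bounded in $\cX$ by some $M$. Given $W$ in the ball, let $X$ solve $L_{H(W)}X=F(W)+u$ with data \eqref{data}. If $T\le\min\{T_M,M^{-2}\}$, then $X$ is again in the ball. If $\tilde X$ corresponds in the same way to $(\tilde W,\tilde U)$, then
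\begin{equation}\label{diff}
L_{H(W)}(\tilde X-X)=F(\tilde W)-F(W)+A\big(H(\tilde W)-H(W),\tilde X\big)+\tilde u-u .
\end{equation}
Lemma \ref{linear}(b) and \eqref{b1} give
\[\|\tilde X-X\|_\cY\le CT^{1/6}\|\tilde U-U\|+C\sqrt T\|\tilde W-W\|_\cY .\]
When $C\sqrt T\le\frac12$, the map $W\mapsto X$ is a contraction and its fixed points satisfy \eqref{stab}. The same estimate, applied on successive short intervals, gives uniqueness in all of $\cX$.
\end{proof}

\subsection{Adjoint equations}

The adjoint system of a control $U\in\cU$ with state $X$ is
\begin{equation}\label{adjoint}
L^*_{H(X)}z=F'(X)^{\top}z+\Gamma(X,z)\,H'(X)^{\top}+\Lambda X,\qquad z(T)=0,\qquad z\in\cZ .
\end{equation}
This is the system of Section 4.1 in \cite{EET}, with
\[(z_c,z_w,z_p,z_q,z_a)=(z_1,\dots,z_5),\qquad z_\eta=\ell(z_6),\qquad \Gamma=F_1^*+A_1^*+\eta z_\eta .\]
Indeed, $z_6$ enters the right side only through $\ell(z_6)$, and applying $\ell$ to the sixth equation gives the equation for $z_\eta$. The expression $dz_j+z_j\sum_ih_i^jdB_i-z_j\sum_i(h_i^j)^2dt$ used there is the formal It\^o expansion of $\cE_j^{-1}d(\cE_jz_j)$.

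\begin{thm}\label{adj}
Let Assumption \ref{ass} and \eqref{path} hold, and let $T$ be small. Then for each $U\in\cU$ the system \eqref{adjoint} has a unique solution. The function $Z=Z(U)$ defined by \eqref{Z} is continuous and vanishes at $t=T$, and $\|z\|_\cZ+\sup|Z|\le C$.
\end{thm}

\begin{proof}
Since $F$ and $H$ are $C^2$, the functions $F'(X)$ and $H'(X)$ are bounded in $\cX$. By \eqref{b2}, the right side of \eqref{adjoint} is $\Lambda X$ plus a linear function of $z$ whose $\|\cdot\|_{3,1}$ norm is at most $C[z]$. So Lemma \ref{linear}(c) gives a contraction on $\cZ$ for small $T$, and also the remaining assertions.
\end{proof}

\begin{remark}\label{meas}
The state and the adjoint are limits of iterations whose steps are integrations and solutions of ordinary differential equations. Hence they are measurable in $\omega$ when $U$ and $T$ are. The iteration for the state uses only the past, so an adapted control has an adapted state.
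\end{remark}

\subsection{Existence and uniqueness of stochastic optimal control}

The next theorem shows that the cost is strongly convex and identifies its gradient.

\begin{thm}[Quadratic expansion]\label{expansion}
Let Assumption \ref{ass} hold. There is a deterministic $T_0\in(0,1]$ such that, whenever $T\le T_0$ and \eqref{path} holds, Theorems \ref{wellposed} and \ref{adj} apply and $J$ satisfies \eqref{key} on $\cU$ with $r=r^*$.
\end{thm}

\noindent The proof is given in the Appendix. We now define the positive stopping time
\[T_*=\min\big\{T_0,\ \inf\{t:|B(t)|\ge1\}\big\}.\]

\begin{thm}[Existence and uniqueness]\label{main}
Let Assumption \ref{ass} hold. For almost every $\omega$ and every $T\in(0,T_*(\omega)]$, the following statements are true.
\begin{enumerate}
\item[(i)] $J$ has a unique minimizer $U^*=(u_1^*,u_2^*,\bar c^*,\bar w^*)$ in $\cU$. It is continuous, $\bar c^*(0)=\bar w^*(0)=0$, and $J(U)\ge J(U^*)+\frac12\|U-U^*\|^2$ for all $U\in\cU$.
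\item[(ii)] $U^*$ is the only element of $\cU$ that satisfies, with its own adjoint states,
\begin{align*}
u_1^*&=\Pi_1(r_1^*-z_c), & \bar c^*&=\Pi_3\big(r_3^*+D_1\partial_\rho z_c(1,\cdot)\big),\\
u_2^*&=\Pi_2(r_2^*-z_w), & \bar w^*&=\Pi_4\big(r_4^*+D_2\partial_\rho z_w(1,\cdot)\big).
\end{align*}
\item[(iii)] $\inf_{\cU_0}J=J(U^*)$. This infimum is attained if and only if $U^*\in\cU_0$, and then only at $U^*$.
\end{enumerate}
If $T\in(0,T_*]$ is a random variable, then $U^*$ is measurable in $\omega$, and it minimizes $E[J]$ among all random controls with values in $\cU$.
\end{thm}

\noindent The proof is given in the Appendix.

\begin{remark}
For a deterministic $T$, statements (i)--(iii) hold on the event $\{T_*\ge T\}$. The probability of this event tends to $1$ as $T\to0$.
\end{remark}

\section{Existence and uniqueness of adapted optimal control}

The control $U^*$ may depend on the future of the noise (Example \ref{ex2}). In this section we impose adaptedness as a constraint and minimize the expected cost.

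\begin{thm}\label{adapted}
Let Assumption \ref{ass} hold, and let $T$ be a stopping time with $0<T\le T_*$. Among progressively measurable controls with values in $\cU$, the functional $E[J]$ has a unique minimizer $\hat U$. It has continuous paths on $[0,T]$, and it is the only such control that satisfies
\[\hat U(t)=\Pi\Big(r^*(t)-E\big[Z(\hat U)(t)\,\big|\,\mathcal F(t)\big]\Big),\qquad t\le T,\]
where $Z$ is extended by zero after $T$.
\end{thm}

\begin{proof}
Consider the Hilbert space of progressively measurable processes that vanish after $T$, with norm $(E\|U\|^2)^{1/2}$. The admissible controls form a nonempty, bounded, closed and convex subset, and the projection onto it is again $\Pi$. Take expectations in \eqref{key}. Since $\tilde U-U$ is adapted, we may replace $Z(t)$ by $E[Z(t)|\mathcal F(t)]$. Lemma \ref{convex} then gives every assertion except continuity.

The extended $Z$ is a bounded random element of a separable space of continuous functions. Real Brownian martingales have continuous versions. Approximating $Z$ by simple random elements and using Doob's inequality, we see that the function-valued martingale $Z^s=E[Z|\mathcal F(s)]$ has a version continuous in $s$. Then $Z^t(t)$ is a continuous version of $E[Z(t)|\mathcal F(t)]$.
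\end{proof}

\section{Examples}\label{examples}

The following examples show that the three changes to the statement of \cite{EET} are necessary. They are not used in the proofs. In all of them
\begin{gather*}
N=D_1=D_2=\lambda_1=\lambda_2=p_0=\eta_0=1,\qquad q_0=a_0=c_0=c_1=w_0=w_1=0,\\
r^*=0,\qquad u_1=\bar c=0,\qquad 0\le u_2\le1,\qquad 0\le\bar w(t)\le t .
\end{gather*}
We take $h_0^6=1$ and all other $h_i^j=0$. Rates that are not mentioned are zero. These data satisfy all hypotheses of \cite{EET}. We write $\cE=e^{B_0-t/2}$.

\begin{example}[The horizon must be random]\label{ex1}
Let $K_B\equiv3$. For every control, $p=1$, $q=a=0$ and $d\eta=\eta^3dt+\eta\,dB_0$. Thus
\[\eta=\cE\,\Big(1-2\int_0^t\cE^2ds\Big)^{-1/2}.\]
For each deterministic $T>0$, the event $2\int_0^T\cE^2ds>1$ has positive probability. On this event no control has a state on $[0,T]$.
\end{example}

\begin{example}[The pathwise optimum need not be adapted]\label{ex2}
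Let $G_1(w)=w$. Then $H=0$, and the state exists for all times:
\[\eta=\cE,\qquad w_t=\Delta w+u_2,\qquad w\ge0,\qquad q=0,\qquad p=\exp\Big(-\int_0^t\eta^2w\,ds\Big)\in(0,1].\]
Fix any $T>0$. The cost is continuous on $\cU$, so a minimizer in $\cU_0$ is also a minimizer in $\cU$. Put $P(s)=\int_s^Tp^2dt$. The first variation of $\int_0^T\langle p,p\rangle dt$ is $-2\int_0^T\eta^2\langle P,\delta w\rangle ds$. By \eqref{duhamel}, every minimizer therefore satisfies
\begin{align}
u_2^*(t)&=\min\Big\{1,\ \int_t^T\eta^2(s)\,S(s-t)P(s)\,ds\Big\},\label{e1}\\
\bar w^*(t)&=\min\Big\{t,\ \int_t^T\eta^2(s)\,\langle k(s-t),P(s)\rangle\,ds\Big\}.\label{e2}
\end{align}
Now let $T$ be deterministic or random, with $0<T\le T_1$ for a constant $T_1$. Choose $t$ with $\mathbb P(T>t)>0$, and put
\[\xi=\eta(t)^{-2}\,u_2^*(0,t)\,1_{\{T>t\}},\qquad \Xi=T_1\int_t^{T_1}\big(\eta(s)/\eta(t)\big)^2ds .\]
By \eqref{e1}, $\xi\le\Xi$, and $\xi>0$ on $\{T>t\}$. The variable $\Xi$ is independent of $\mathcal F(t)$, and $\mathbb P(\Xi<\epsilon)>0$ for every $\epsilon>0$. If $\xi$ were $\mathcal F(t)$-measurable, we would have
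\[0=\mathbb P(\Xi<\epsilon<\xi)=\mathbb P(\Xi<\epsilon)\,\mathbb P(\xi>\epsilon)\]
for every $\epsilon>0$. Then $\xi=0$ almost surely, a contradiction. So $u_2^*1_{\{t<T\}}$ is not adapted.
\end{example}

\begin{example}[There need not be a minimizer in $\cU_0$]\label{ex3}
We keep the data of Example \ref{ex2}. We claim that almost surely, for every $T>0$, $\bar w^*\notin W^{1,2}(0,T)$.

Suppose that $\bar w^*\in W^{1,2}$. Then $w-\bar w^*$ solves a heat equation with zero data and an $L^2$ source, so $w\in L^2(0,T;W^{2,2}(\mathfrak B))$. Since $W^{2,2}(\mathfrak B)$ is a Banach algebra, $P(s)$ is bounded in this space. As $P(s)-P(1,s)$ vanishes on the boundary,
\[\langle k(\theta),P(s)\rangle=P(1,s)\langle k(\theta),1\rangle-\langle S(\theta)1,\Delta P(s)\rangle .\]
Expansion in the eigenfunctions $\sin(n\pi\rho)/\rho$ and Poisson summation give
\[\langle k(\theta),1\rangle=2\sum_{n\ge1}e^{-n^2\pi^2\theta}=(\pi\theta)^{-1/2}\sum_{n\in\mathbb Z}e^{-n^2/\theta}-1 .\]
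So $\langle k(\theta),P(s)\rangle-(\pi\theta)^{-1/2}P(1,s)$ is bounded, and by \eqref{h3} its $\theta$-derivative is $O(\theta^{-5/6})$. This difference contributes a Lipschitz function of $t$ to the integral in \eqref{e2}. The integral tends to $0$ as $t\to T$, so it equals $\bar w^*$ on some interval $(t_0,T)$. Hence
\[I\varphi\in W^{1,2}(t_0,T),\qquad\text{where}\quad \varphi=\eta^2P(1,\cdot),\quad I\varphi(t)=\int_t^T\frac{\varphi(s)\,ds}{\sqrt{\pi(s-t)}} .\]
We have $I^2f=\int_t^Tf$, so $I$ is injective. Since $I\varphi(T)=0$, it follows that $\varphi=If$ with $f=-(I\varphi)'\in L^2(t_0,T)$.

Take rational numbers $t_1<t_2$ in $(t_0,T)$. As $\delta\downarrow0$,
\begin{equation}\label{small}
\|\varphi(\cdot+\delta)-\varphi\|_{L^2(t_1,t_2)}=o(\sqrt\delta).
\end{equation}
Indeed, Young's inequality bounds the left side by $C\sqrt\delta\|f\|_{L^2}$, and it is $O(\delta)$ for $f$ in the dense set $C_c^\infty$. The function $P(1,\cdot)$ is positive and $C^1$ on $[t_0,T)$. So $B_0=\frac12(t+\log\varphi-\log P(1,\cdot))$ also satisfies \eqref{small}. But $\delta^{-1}\int_{t_1}^{t_2}|B_0(t+\delta)-B_0(t)|^2dt$ has mean $t_2-t_1$ and variance $O(\delta)$. Almost surely it tends to $t_2-t_1$ along $\delta=2^{-n}$, for all rational $t_1<t_2$ at once. This contradiction proves the claim.
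\end{example}

\section{Conclusions}

Up to a positive stopping time, the cost of SOCP is a small perturbation of a quadratic function of the control. This gives a unique, continuous, pathwise optimal control under the pointwise bounds, with the formulas proposed in \cite{EET}. It also gives a unique adapted minimizer of the expected cost. The proof needs one stability estimate for the state and none for the adjoint. Under the assumptions of \cite{EET}, one cannot guarantee a deterministic horizon, Sobolev regularity of the optimal boundary control, or adaptedness of the pathwise optimum.

\subsection*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}

\begin{proof}[Proof of Lemma \ref{linear}]
The components are uncoupled, so we fix $j$ and omit it. Multiplication by $\cE^{\pm1}$ is bounded in all our norms. For $y=\cE^{-1}X$ (or $\cE^{-1}Y$) and $\zeta=\cE z$, the equations become
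\begin{equation}\label{A1}
y_t=D\Delta y+Qy+\cE^{-1}(f+u),\qquad -\zeta_t=D\Delta\zeta+Q^*\zeta+\cE\psi,
\end{equation}
where
\begin{gather*}
Qy=\beta y_\rho+\gamma y,\qquad Q^*\zeta=-\beta\zeta_\rho+(\gamma-\dv\beta)\zeta,\\
\beta=b+2D\cE_\rho/\cE,\qquad \gamma=\kappa+(b\cE_\rho+D\Delta\cE)/\cE .
\end{gather*}
By \eqref{hardy} and part D of Assumption \ref{ass}, the functions $\beta/\rho$, $\dv\beta$ and $\gamma$ are bounded by a constant $C_M$. So is $\beta_\rho=\dv\beta-2\beta/\rho$. Integrating by parts as in the proof of \eqref{b3}, we get, for components of elements of $\cX$ and $\cZ$,
\begin{equation}\label{A2}
\langle Qy,\zeta\rangle=\langle y,Q^*\zeta\rangle .
\end{equation}

\emph{The case $j\le2$.} Here $\cE=1$ at $\rho=1$ and at $t=0$, so the data are unchanged. Let $g$ be the boundary control. Formula \eqref{duhamel} reads
\begin{gather*}
y=y^0+y^U+\int_0^tS(t-s)(Qy+\cE^{-1}f)\,ds,\\
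y^U=\int_0^t\big(k(t-s)g+S(t-s)\cE^{-1}u\big)\,ds .
\end{gather*}
In (b), $y^0=0$. In (a), $y^0=\Psi+\int_0^tS(t-s)(D\Delta\Psi-\Psi_t)\,ds$, and $\|y^0\|_\cX\le C$ by \eqref{h1}. By \eqref{h1} and \eqref{h3}, $\|y^U\|_\cX\le C\sup|U|$. The same estimates, with $\mu=2$ and $\nu=3$, give
\[\|y^U(t)\|_{3,1}\le C\int_0^t(t-s)^{-5/6}\big(|g|+\|u\|_2\big)\,ds .\]
The $L^2(0,T)$ norm of the right side is at most $CT^{1/6}\|U\|$.

By \eqref{h2}, the operator $y\mapsto\int_0^tS(t-s)Qy\,ds$ has norm at most $C_M\sqrt T$ for the $L^2$ and $L^\infty$ norms in time of $\|y\|_{\nu,n}$. The same holds for $Q^*$. We choose $T_M$ so that this number is at most $\frac12$. The Neumann series then gives (a) with $(\nu,n)=(\infty,1)$, and (b) with $(\nu,n)=(3,1)$. With $(\nu,n)=(3,0)$ and time reversed, it gives a unique $\zeta$, and
\[\sup_t\|\zeta\|_{3,0}\le C\sqrt T\sup_t\|\psi\|_3 .\]
In particular, $\psi^\circ=Q^*\zeta+\cE\psi$ satisfies $\sup_t\|\psi^\circ\|_3\le C\sup_t\|\psi\|_3$. Since $\cE=1$ and $\zeta=0$ at $\rho=1$, formula \eqref{flux} gives
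\begin{equation}\label{A3}
\zeta(t)=\int_t^TS(s-t)\psi^\circ(s)\,ds,\qquad -Dz_\rho(1,t)=\int_t^T\langle k(s-t),\psi^\circ(s)\rangle\,ds .
\end{equation}
The operators $S(s):L^3\to C(\overline{\mathfrak B})$ and $\langle k(s),\cdot\rangle:L^3\to\mathbb R$ are norm continuous for $s>0$, with norms $O(s^{-5/6})$. The convolution of an integrable function with a bounded one is continuous, so (c) follows. Finally, Fubini's theorem and \eqref{A3} give
\[\int_0^T\langle y,\psi^\circ\rangle dt=\int_0^T\langle Qy+\cE^{-1}(f+u),\zeta\rangle dt-D\int_0^Tg\,z_\rho(1,t)\,dt .\]
The integrals converge absolutely by \eqref{h2} and \eqref{h3}. Cancelling the two sides of \eqref{A2} gives (d).

\emph{The case $j\ge3$.} Here $D=0$ and $|\beta|\le C_M\rho\sigma$. Moreover, $\gamma$ and $\dv\beta$ are bounded in $\cX$ by $C_M$. The flow $\chi_t=-\beta(\chi,t)$, $\chi(\rho,0)=\rho$, fixes $0$ and $1$. For small $T_M$ we have $\frac12\le\chi_\rho\le2$, so $\chi/\rho$ and $(1-\chi)/(1-\rho)$ also lie in $[\frac12,2]$. Hence composition with $\chi$ or its inverse is bounded in $\|\cdot\|_\nu$ and in $\|\cdot\|_{\nu,1}$ by an absolute constant. So is multiplication by $\exp\int_s^t\gamma(\chi(\cdot,\theta),\theta)\,d\theta$, after decreasing $T_M$.

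Along the flow, the first equation in \eqref{A1} is a linear ordinary differential equation. It has a unique solution, and in either of the two norms, denoted by $\|\cdot\|_*$,
\[\|y(t)\|_*\le C\Big(\|y(0)\|_*+\int_0^t\|f\|_*\,ds\Big).\]
The equation for $\zeta$ has the same form with time reversed. This proves (a), (b) and (c). Since $y_t$ and $\zeta_t$ are bounded in $L^3$, \eqref{A2} gives $\frac d{dt}\langle y,\zeta\rangle=\langle f,z\rangle-\langle Y,\psi\rangle$. Integrating over $[0,T]$ gives (d).
\end{proof}

\begin{proof}[Proof of Theorem \ref{expansion}]
Let $X$ and $\tilde X$ be the states of $U$ and $\tilde U$, and let $z$ be the adjoint state of $U$. Put $Y=\tilde X-X$ and $\delta H=H(\tilde X)-H(X)$. Since $A$ is bilinear, \eqref{diff} becomes
\[L_{H(X)}Y=F'(X)Y+A\big(H'(X)Y,X\big)+R+\tilde u-u,\]
where
\[R=\big(F(\tilde X)-F(X)-F'(X)Y\big)+A\big(\delta H-H'(X)Y,X\big)+A(\delta H,Y).\]
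Apply Lemma \ref{linear}(d) to this equation and \eqref{adjoint}. By \eqref{b2}, the terms $F'(X)Y$ and $A(H'(X)Y,X)$ cancel against the first two terms on the right of \eqref{adjoint}. We are left with
\[\int_0^T\langle\Lambda X,Y\rangle dt=\big(Z(U),\tilde U-U\big)+\int_0^T\langle R,z\rangle dt .\]
Expanding the squares in $J$, we see that the expression inside the absolute value in \eqref{key} equals
\begin{equation}\label{A4}
\int_0^T\big(2\langle R,z\rangle+\langle\Lambda Y,Y\rangle\big)\,dt .
\end{equation}
The states are uniformly bounded, and $F$ and $H$ are $C^2$. So the Taylor remainders of $F$ and $H$ are at most $C|Y|^2$, and their $L^{3/2}$ norms are at most $C\|Y\|_3^2$. They are paired with $z$ and $\Gamma(X,z)$, which are bounded in $L^3$ by Theorem \ref{adj} and \eqref{b2}. By \eqref{b3}, also $|\langle A(\delta H,Y),z\rangle|\le C\|Y\|_3^2$. Hence, by \eqref{stab}, the absolute value of \eqref{A4} is at most
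\[C\|Y\|_\cY^2\le CT^{1/3}\|\tilde U-U\|^2 .\]
It remains to choose $T_0$ so that the earlier smallness conditions hold and $CT_0^{1/3}\le\frac12$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
For $T\le T_*$, condition \eqref{path} holds. Theorem \ref{expansion} and Lemma \ref{convex} give the unique minimizer, the lower bound in (i), and the characterization $U^*=\Pi(r^*-Z(U^*))$, which is (ii). The right side of this identity is continuous by Theorem \ref{adj}. Its last two entries vanish at $t=0$ because their bounds do. This proves (i). Statement (iii) holds because $J$ is continuous and $\cU_0$ is dense in $\cU$.

Now let $T$ be a random variable. Fix a dense sequence of deterministic controls in the set $\cU$ for the horizon $T_0$, and restrict them to $[0,T]$. Their costs are measurable by Remark \ref{meas}, and so is their infimum $J(U^*)$. Let $U^n$ be the first control in the sequence whose cost is less than $J(U^*)+1/n$. Then $U^n$ is measurable, and $\|U^n-U^*\|^2\le2/n$ by (i). So $U^*$ is measurable. Taking expectations in (i) gives the last assertion.
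\end{proof}

\begin{thebibliography}{99}

\bibitem{Zhao} Zhao, J. A parabolic-hyperbolic free boundary problem modeling tumor growth with drug application. Electron. J. Differ. Equ. 2010;2010:1--18.

\bibitem{EE} Esmaili, S., Eslahchi, M.R. Optimal control for a parabolic-hyperbolic free boundary problem modeling the growth of tumor with drug application. J. Optim. Theory Appl. 2017;173(3):1013--1041.

\bibitem{EET} Esmaili, S., Eslahchi, M.R., Torres, D.F.M. Optimal control for a nonlinear stochastic PDE model of cancer growth. Optimization, published online 2023. \url{https://doi.org/10.1080/02331934.2023.2232141}. Numbering refers to arXiv:2307.09574.

\bibitem{ADH} Ahmad Ali, A., Deckelnick, K., Hinze, M. Global minima for semilinear optimal control problems. Comput. Optim. Appl. 2016;65:261--288. arXiv:1503.07086.

\bibitem{EK} Ebenbeck, M., Knopf, P. Optimal control theory and advanced optimality conditions for a diffuse interface model of tumor growth. ESAIM Control Optim. Calc. Var. 2020;26:71. arXiv:1903.00333.

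\bibitem{Doss} Doss, H. Liens entre \'equations diff\'erentielles stochastiques et ordinaires. Ann. Inst. H. Poincar\'e B 1977;13:99--125.

\bibitem{Suss} Sussmann, H.J. On the gap between deterministic and stochastic ordinary differential equations. Ann. Probab. 1978;6:19--41.

\bibitem{Kato} Kato, T. The Cauchy problem for quasi-linear symmetric hyperbolic systems. Arch. Ration. Mech. Anal. 1975;58:181--205.

\bibitem{DB} Davis, M.H.A., Burstein, G. A deterministic approach to stochastic optimal control with application to anticipative control. Stochastics Stochastics Rep. 1992;40:203--256.

\bibitem{ORS} Orrieri, C., Rocca, E., Scarpa, L. Optimal control of stochastic phase-field models related to tumor growth. ESAIM Control Optim. Calc. Var. 2020;26:104.

\bibitem{HLP} Hardy, G.H., Littlewood, J.E., P\'olya, G. Inequalities. 2nd ed. Cambridge: Cambridge University Press; 1952.

\bibitem{LSU} Lady\v{z}enskaja, O.A., Solonnikov, V.A., Ural'ceva, N.N. Linear and Quasi-Linear Equations of Parabolic Type. Providence: American Mathematical Society; 1968.

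\end{thebibliography}
\end{document}
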